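# A SHORT CONVERGENCE PROOF FOR A MOVING ASYMPTOTES ALGORITHM WITH EXPLICIT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bachar, Estebenet, and Guessab for their explicit moving asymptotes method. The hypotheses are theirs: the objective function is twice differentiable near a closed ball around the starting point, the asymptotes obey two-sided bounds, the Hessian on the ball is close to diagonal matrices determined by the steps, and the initial partial derivatives are small and nonzero. We show that each step then applies a contraction, and that all these contractions have the same fixed point. Existence and uniqueness of a stationary point in the ball, confinement of the iterates, and geometric convergence follow from this one estimate. The proof also halves the convergence factor of the original theorem.

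**Key words.** method of moving asymptotes, geometric convergence, contraction, unconstrained optimization

**AMS subject classifications.** 65K05, 90C30, 47H10

## 1. Motivation and earlier work

The method of moving asymptotes (MMA) goes back to Svanberg [8]. It replaces a nonlinear program by a sequence of convex separable problems built from rational functions, whose poles move with the iterates. Second-order information was brought into such approximations by Fleury [5], among others. For globally convergent modifications, see Zillober [10], Svanberg [9], and Guessab, Driouch, and Nouisser [6].

Our concern is the unconstrained problem

$$
\min_{x\in\Omega} f(x), \tag{1.1}
$$

where $\Omega\subset\mathbb R^d$ is open and $f:\Omega\to\mathbb R$ is twice differentiable. For (1.1), Bachar, Estebenet, and Guessab [1] designed a version of MMA whose subproblems are solved in closed form. Their main result [1, Theorem 3.4] holds under four assumptions, recalled below as M1–M4, which involve a ball $B_r$ and a constant $\xi\in\,]0,1[$. It asserts that $f$ has exactly one stationary point $x_*$ in $B_r$, that the iterates remain in $B_r$, and that

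$$
\|x^{(k)}-x_*\|\le \frac{\xi^k}{1-\xi}\,\|x^{(1)}-x^{(0)}\|. \tag{1.2}
$$

The proof in [1], the only earlier one known to us, follows the classical pattern for generalized Newton methods; see Ciarlet [3, Section 7.5]. It compares consecutive steps by means of auxiliary functions, sums the steps to confine the iterates, and sums them again to obtain a Cauchy sequence. It then identifies the limit as a stationary point and proves uniqueness with another family of auxiliary functions.

We locate the stationary point first, and find it within distance $r/2$ of the center of $B_r$. The ball of radius $r/2$ around it therefore contains the starting point and lies in $B_r$, and every step contracts this smaller ball toward its center. Under the same assumptions M1–M4, this has the following benefits:

1. One application of the mean value theorem serves for all the conclusions.
2. No comparison of consecutive steps, series, Cauchy sequence, or passage to the limit is needed, and no fixed point theorem is invoked.
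3. The error is multiplied by at most $\xi/2$ at every step, and (1.2) holds with $\xi/2$ in place of $\xi$.

The tools are classical. Our contractions are parallel-chord maps, as in Ortega and Rheinboldt [7]. The first of them already occurs, up to an additive constant, in the uniqueness argument of [1]. We obtain its fixed point by minimizing the displacement, which is the usual proof of Edelstein's theorem [4] on a compact set. Our step estimate sharpens [1, Lemma 3.7] by a factor of two. The contribution here is the observation that, with this factor, the contraction estimate gives the whole theorem.

Section 2 treats a single scalar step. Section 3 describes the multivariate iteration, proves the theorem, and ends with an example. Section 4 contains closing comments.

## 2. The univariate step

Let $x\in\mathbb R$ be the current point, $c\ne0$ the derivative of the objective function there, and $s>0$ an estimate of its curvature. Following [1], an asymptote $a$ is called *feasible* if

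$$
a=x+\operatorname{sign}(c)\,u \qquad\text{with}\qquad w:=u-\frac{2|c|}{s}>0. \tag{2.1}
$$

In particular, $u=|x-a|$. The next point is defined by

$$
x^+=a-\operatorname{sign}(c)\sqrt{u^3/w}. \tag{2.2}
$$

This point arises in [1] as the minimizer of a linear function plus a rational function with pole $a$. We need only the formula, which is a gradient step.

**LEMMA 2.1.** *If $a$ is feasible, then $x^+=x-tc$ with $0<t\le u/(sw)$.*

*Proof.* Put $z=u/w=1+2|c|/(sw)>1$. By (2.1) and (2.2), we have $x^+=x-tc$, where

$$
0<t=\frac{u}{|c|}\,(\sqrt z-1)\le\frac{u}{|c|}\cdot\frac{z-1}{2}=\frac{u}{sw}. \qquad\square
$$

## 3. The multivariate case

We write $f_{,j}=\partial f/\partial x_j$. The Euclidean norm is denoted by $\|\cdot\|$ and the $j$-th coordinate vector by $e^{(j)}$.

### 3.1. The iteration in $\Omega\subset\mathbb R^d$

The method applies (2.2) to each coordinate of $x^{(k)}\in\Omega$. Call the pair $(k,j)$ *active* if $f_{,j}(x^{(k)})\ne0$. For such a pair, choose $S_{jj}^{(k)}>0$ and an asymptote $A_j^{(k)}$ that is feasible for $x=x_j^{(k)}$, $c=f_{,j}(x^{(k)})$, and $s=S_{jj}^{(k)}$. With

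$$
u_j^{(k)}=\bigl|x_j^{(k)}-A_j^{(k)}\bigr|,\qquad
w_j^{(k)}=u_j^{(k)}-\frac{2|f_{,j}(x^{(k)})|}{S_{jj}^{(k)}},
$$

set

$$
x_j^{(k+1)}=A_j^{(k)}-\operatorname{sign}\bigl(f_{,j}(x^{(k)})\bigr)\sqrt{\bigl(u_j^{(k)}\bigr)^3\big/w_j^{(k)}}. \tag{3.1}
$$

This is the iteration [1, (3.15)–(3.17)]. Those formulas assign no asymptote to an inactive pair. We allow such pairs, with the convention $x_j^{(k+1)}=x_j^{(k)}$.

The algorithm in [1] takes for $S_{jj}^{(k)}$ the spectral quotient of Barzilai and Borwein [2]. Only its positivity matters below.

### 3.2. The convergence theorem

Let $\{x^{(k)}\}$ be a sequence generated as in Section 3.1. The hypotheses of [1] ask for constants $r,M,C>0$ and $0<\xi<1$ with the following properties.

**Assumption M1:** The ball $B_r:=\{x\in\mathbb R^d:\|x-x^{(0)}\|\le r\}$ lies in $\Omega$.

**Assumption M2:** For every active pair $(k,j)$,

$$
u_j^{(k)}\le C,\qquad w_j^{(k)}\ge\frac{2C\sqrt d}{M S_{jj}^{(k)}}.
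$$

**Assumption M3:** Whenever $k\ge0$ and $x_j^{(k)}\ne x_j^{(k+1)}$,

$$
\sup_{x\in B_r}\left\|\nabla f_{,j}(x)-\frac{f_{,j}(x^{(k)})}{x_j^{(k)}-x_j^{(k+1)}}\,e^{(j)}\right\|\le\frac{\xi}{M}.
$$

**Assumption M4:** For $j=1,\dots,d$,

$$
0<|f_{,j}(x^{(0)})|\le\frac rM(1-\xi).
$$

**THEOREM 3.1.** *Under Assumptions M1–M4, the function $f$ has exactly one stationary point $x_*$ in $B_r$, and every iterate belongs to $B_r$. Moreover, with $\theta=\xi/2$, we have for all $k\ge0$*

$$
\|x^{(k+1)}-x_*\|\le\theta\,\|x^{(k)}-x_*\| \tag{3.2}
$$

*and*

$$
\|x^{(k)}-x_*\|\le\frac{\theta^k}{1-\theta}\,\|x^{(1)}-x^{(0)}\|. \tag{3.3}
$$

*In particular, (1.2) holds.*

The proof rests on one lemma.

**LEMMA 3.2.** *Under Assumptions M1–M4, there are diagonal matrices $T_k$, with diagonal entries in $]0,M/(2\sqrt d)]$, such that the maps $\Phi_k(x):=x-T_k\nabla f(x)$ satisfy $x^{(k+1)}=\Phi_k(x^{(k)})$ and*

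$$
\|\Phi_k(x)-\Phi_k(y)\|\le\theta\,\|x-y\|,\qquad x,y\in B_r. \tag{3.4}
$$

*Proof.* For an active pair, Lemma 2.1 and M2 give

$$
x_j^{(k+1)}=x_j^{(k)}-t_j^{(k)}f_{,j}(x^{(k)}),\qquad 0<t_j^{(k)}\le\frac{M}{2\sqrt d}. \tag{3.5}
$$

The coefficient of $e^{(j)}$ in M3 is thus $1/t_j^{(k)}$. Multiplying M3 by $t_j^{(k)}$, we get

$$
\bigl\|e^{(j)}-t_j^{(k)}\nabla f_{,j}(x)\bigr\|\le\frac{\theta}{\sqrt d},\qquad x\in B_r. \tag{3.6}
$$

For an inactive pair, put $t_j^{(k)}:=t_j^{(0)}$, which is defined because $(0,j)$ is active by M4. Then (3.5) and (3.6) hold for all pairs.

Let $T_k=\operatorname{diag}(t_1^{(k)},\dots,t_d^{(k)})$. The vector in (3.6) is the gradient of the $j$-th component of $\Phi_k$. By the mean value theorem on the convex set $B_r$, each component of $\Phi_k(x)-\Phi_k(y)$ has absolute value at most $\theta\|x-y\|/\sqrt d$. This gives (3.4). $\square$

*Proof of Theorem 3.1.* Since $T_k$ is invertible, the fixed points of each $\Phi_k$ are exactly the stationary points of $f$. By (3.4), there is at most one in $B_r$.

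By (3.5) and M4, $\|x^{(1)}-x^{(0)}\|\le(1-\xi)r/2$. Hence, for $x\in B_r$,

$$
\|\Phi_0(x)-x^{(0)}\|\le\|\Phi_0(x)-\Phi_0(x^{(0)})\|+\|x^{(1)}-x^{(0)}\|\le\frac{\xi r}{2}+\frac{(1-\xi)r}{2}=\frac r2. \tag{3.7}
$$

Let $x_*$ minimize the continuous function $\|\Phi_0(x)-x\|$ on the compact ball $B_r$, and let $m$ be the minimum. At the point $\Phi_0(x_*)\in B_r$, this function is at most $\theta m$ by (3.4), so $m=0$. Thus $x_*$ is stationary, and it is fixed by every $\Phi_k$.

By (3.7), $\|x_*-x^{(0)}\|\le r/2$. The closed ball of radius $r/2$ about $x_*$ therefore contains $x^{(0)}$ and lies in $B_r$. By (3.4) with $y=x_*$, every $\Phi_k$ maps this ball into itself. Hence all iterates lie in it and satisfy (3.2). Finally,

$$
\|x^{(0)}-x_*\|\le\|x^{(1)}-x^{(0)}\|+\theta\,\|x^{(0)}-x_*\|,
$$

which together with (3.2) gives (3.3). $\square$

**REMARK 3.3.** Assumption M2 entered only through its consequence

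$$
\frac{u_j^{(k)}}{S_{jj}^{(k)}w_j^{(k)}}\le\frac{M}{2\sqrt d}\qquad\text{for every active pair}, \tag{3.8}
$$

so Theorem 3.1 remains true with (3.8) in place of M2. This matters for the rule $A_j^{(k)}=x_j^{(k)}+2\alpha f_{,j}(x^{(k)})/S_{jj}^{(k)}$ of [1, Algorithm 3.3], with $\alpha>1$ fixed. For that rule, M2 forces

$$
|f_{,j}(x^{(k)})|\ge \frac{C\sqrt d}{(\alpha-1)M}
$$

at every active pair. Since M1–M4 imply $\nabla f(x^{(k)})\to0$, they can then hold only if $x_*$ is reached in finitely many steps. Condition (3.8), in contrast, reduces to the curvature bound $S_{jj}^{(k)}\ge2\alpha\sqrt d/((\alpha-1)M)$.

Our last observation is that the factor $\xi/2$ in (3.2) is the best one depending on $\xi$ alone, when arbitrary positive curvature estimates are allowed. We make no such claim for the spectral choice.

**EXAMPLE 3.4.** Fix $0<\xi<1$ and $M>2$, and put $h=1-\xi/M$. On $\Omega=\mathbb R$, take

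$$
f(x)=\tfrac12hx^2,\qquad x^{(0)}=1,\qquad r=\frac{M}{1-\xi},\qquad S^{(k)}=1,\qquad A^{(k)}=x^{(k)}+C,
$$

where $C>0$ is so large that $1-2/C\ge\max\{h,2/M\}$. Assumptions M1 and M4 clearly hold.

If $0<x^{(k)}\le1$, then $q_k:=w^{(k)}/C=1-2hx^{(k)}/C$ satisfies $\max\{h,2/M\}<q_k<1$. The formula for $t$ in the proof of Lemma 2.1 gives

$$
1/t^{(k)}=\tfrac12\bigl(q_k+\sqrt{q_k}\bigr)\in\,]h,1[,
$$

so $x^{(k+1)}=(1-ht^{(k)})x^{(k)}\in\,]0,1]$. By induction, these bounds hold for all $k$. Now M2 follows from $q_k>2/M$, and M3 from $|h-1/t^{(k)}|<1-h=\xi/M$.

Theorem 3.1 gives $x^{(k)}\to0$. Hence $t^{(k)}\to1$ and $x^{(k+1)}/x^{(k)}\to\xi/M$. This limit approaches $\xi/2$ as $M$ decreases to $2$.

## 4. Concluding remarks

The explicit moving asymptotes method is a gradient method with one step length per coordinate. In this form, each hypothesis of [1] has a plain role. Assumption M2 bounds the step lengths, M3 makes the steps contractions on the ball provided by M1, and M4 places their common fixed point within half the radius of the center. As in [1], Assumptions M2 and M3 are conditions on the whole sequence of iterates, and they must be verified in any application.
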